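# A sharp memory threshold for the kernel regression estimator with Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how slowly the autocorrelation $\rho$ of a stationary sequence of Gaussian curves may decay before the kernel regression estimator loses its consistency. We take $\rho$ convex and allow any response that depends on finitely many consecutive curves, under the usual Hölder and second moment conditions. In finite dimension, $\rho\to0$ is enough. For Hilbert-valued curves with polynomially decaying eigenvalues and bandwidths of the usual order, consistency for all such responses holds at almost every curve if and only if $\rho(n)^2\log n\to0$. The known covariance condition on the kernel weights requires $\rho(n)\log n\to0$. At Cameron–Martin points, for bounded functions of two consecutive curves and nondecreasing $\rho(n)\log n$, the threshold becomes $\rho(n)^4\log n\to0$.

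*Key words:* Functional data, Kernel regression, Long memory, Berman's condition, Hypercontractivity

## 1 Introduction

Kernel smoothing is the basic nonparametric tool for regressing a scalar on a random curve (Ferraty and Vieu, 2006). Curves are often recorded one after another, and the response is then typically a feature of the next curve (Bosq, 2000).

Such a sequence has long memory when its autocorrelation $\rho$ is not summable. The standard example is
$$\rho(t)\sim Ct^{-\gamma},\qquad 0<\gamma\le1, \tag{1}$$
but much slower decay is possible. For the finite dimensional theory, see Hall and Hart (1990) and Hidalgo (1997).

In infinite dimension, Benhenni et al. (2008) proved consistency under a condition on the covariances of the kernel weights, and left the rates open. Benhenni et al. (2017) obtained rates for long memory errors, and Wang (2020) studied nearest neighbour estimators. Laïb and Louani (2010) treated ergodic data under assumptions on conditional small ball probabilities. Roy et al. (2026) allowed polynomial dependence, assuming that joint small ball probabilities are of the order of the product of the marginal ones.

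All these conditions are sufficient ones. The condition of Benhenni et al. (2008) bears on weights that change with $n$, which raises two questions that seem not to have been asked. How much memory may the curves themselves have? And does anything go wrong when the condition fails?

We answer both for Gaussian curves with convex autocorrelation. Consider Hilbert-valued curves with polynomial eigenvalues, such as Brownian curves, and bandwidths of the usual order. At almost every curve, the covariance condition forces $\rho(n)\log n\to0$, which is the condition of Berman (1964) from extreme value theory. The estimator needs only $\rho(n)^2\log n\to0$, and this is sharp. Well between the two thresholds, it is consistent although its normalised denominator tends to 0 instead of 1. Well beyond the second, it can converge to 1 while each response is a fair sign independent of its curve. Our upper bound also gives rates for this Gaussian model, in particular under (1).

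The failure is a selection effect. Under the stationary law, a visit to a very small ball is evidence that the slow component of the process points towards the centre of the ball, and the regression operator takes this evidence into account. Within one sample, however, the slow component is fixed and does not point that way. The observed visits are due to the fast component, so they are followed by an unusually quick return to the mean.

The extraction of a constant component from a Gaussian sequence is due to Mittal and Ylvisaker (1975). Hypercontractivity was applied to rare events of long memory sequences by Sly and Heyde (2008), and by Bai and Düker (2025) almost up to Berman's condition. We get past that condition by combining it with the reverse inequality of Borell (1982). The proof at smooth points uses an idea found in Fathi et al. (2016): Gaussian smoothing acts faster on centred measures that satisfy a Poincaré inequality.

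Section 2 describes the model, Section 3 states the assumptions and results, and Section 4 contains the proofs.

## 2 Problem of interest

Let $H$ be a separable Banach space equipped with a measurable semi-metric $d$. Let $(e_l)_{l\ge1}$ be a finite or infinite orthonormal basis of the Cameron–Martin space of a centred Gaussian measure on $H$. For $l\ge0$, let $(\xi_{i,l})_{i\in\mathbb Z}$ be independent stationary standard Gaussian sequences with autocorrelations $\rho_l$, and put $\xi_i=(\xi_{i,l})_l$. We observe
$$X_i=\sum_{l\ge1}\xi_{i,l}e_l,\qquad Y_i=g(\xi_i,\dots,\xi_{i+q}),\qquad 1\le i\le n, \tag{2}$$
where $q$ is fixed, $g$ is measurable and $\mathbb E|Y_1|<\infty$. The coordinates with $l\ge1$ are measurable functions of $X_i$, while $\xi_{i,0}$ is unobserved noise. Thus (2) covers prediction, and also regression with independent or long memory noise.

Put $r(y)=\mathbb E(Y_i\mid X_i=y)$ and $\varepsilon_i=Y_i-r(X_i)$. Fix $x\in H$, a kernel $K$ and a bandwidth $h=h_n$, and set
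$$\Delta_i=K\Big(\frac{d(x,X_i)}h\Big),\qquad \widehat r_h(x)=\frac{\sum_{i=1}^n\Delta_iY_i}{\sum_{i=1}^n\Delta_i},\qquad \widehat r_{h,1}(x)=\frac{\sum_{i=1}^n\Delta_i}{n\,\mathbb E\Delta_1},$$
with $0/0=0$. Let $B$ be the closed ball of centre $x$ and radius $h$, and write
$$\varphi=\mathbb P(X_1\in B),\qquad L=\log(1/\varphi).$$
At the point $x$, the dependence condition of Benhenni et al. (2008) includes the requirement
$$F(x):=\sum_{i\ne j}\operatorname{cov}(\Delta_i,\Delta_j)=o(n^2\varphi^2), \tag{3}$$
from which they derive $\widehat r_{h,1}(x)\to1$.

## 3 Main results

We work under the following assumptions.

*About the kernel and the bandwidth:* for some $c_1,\delta>0$,
$$c_1\mathbb 1_{[0,1]}\le K\le\mathbb 1_{[0,1]},\qquad h\to0,\qquad n\varphi\ge n^{\delta}. \tag{4}$$

*About the dependence:*
$$\text{each }\rho_l\text{ is convex on }\{0,1,2,\dots\},\quad 0\le\rho_l\le\rho,\quad \rho(t)\downarrow0. \tag{5}$$
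This allows FARIMA$(0,d,0)$ coordinates whose memory parameters vary in a compact subset of $[0,1/2)$. It also allows $\rho_l(t)=(\log(e+t))^{-\alpha}$ with $\alpha>0$.

*About the regression operator and the moments:* for some $\beta>0$ and all $y$ near $x$,
$$|r(y)-r(x)|\le C\,d(x,y)^\beta,\qquad \mathbb E(Y_1^2\mid X_1=y)\le C. \tag{6}$$

*About the curves (for the sharpness results only):* $H$ is a Hilbert space, $d$ is its norm distance, the $e_l$ are orthogonal in $H$, and
$$\lambda_l:=\|e_l\|^2\text{ is nonincreasing},\quad \lambda_l\asymp l^{-a}\ \ (a>1),\quad \rho_l=\rho>0\ \ (l\ge1). \tag{7}$$
Brownian curves in $L^2[0,1]$ have $a=2$.

Under (7), write $x=\sum x_le_l$, $\langle u,v\rangle_k=\sum_{l=1}^ku_lv_l$ and $|u|_k^2=\langle u,u\rangle_k$. We call $x$ *typical* if $|x|_k^2/k\to1$, which holds for almost every curve. We call $x$ *smooth* if $\sum x_l^2<\infty$, that is, if $x$ lies in the Cameron–Martin space. We call $n$ a *record* if
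$$\rho(t)\log t\le\rho(n)\log n\qquad(2\le t\le n).$$

The proofs rest on three lemmas. The first collects consequences of hypercontractivity.

**Lemma 1** *Let $f$ and $f'$ be functions of two jointly Gaussian families whose canonical correlation is at most $\kappa\le1$. Let $\mathcal G$ be the $\sigma$-field of the second family.*

*(i) If $\mathbb Ef=0$ and $2\le p\le1+\kappa^{-2}$, then $\|\mathbb E(f\mid\mathcal G)\|_p\le\kappa\sqrt{p-1}\,\|f\|_2$.*

*(ii) If $0\le f\le1$, $\mathbb Ef=\mu>0$ and $\kappa\le1/2$, then $\mathbb E[\mu/\mathbb E(f\mid\mathcal G)]\le\mu^{-4\kappa^2}$.*

*(iii) If $|f|,|f'|\le1$ and $\mathbb E|f|,\mathbb E|f'|\le\mu$, with $\mu\ge1/n$ and $n\ge3$, then $|\operatorname{cov}(f,f')|\le e^2\mu^2\kappa\,n^{2\kappa}\log n$.*

The second shows that a curve falling in $B$ reveals the size of $B$.

**Lemma 2** *Assume (7). There is an integer-valued measurable function $J$ of the coordinates, depending only on $(\lambda_l)$, with the following property. If $x$ is typical or smooth and $h$ is small, then $L\asymp h^{-2/(a-1)}$ and*
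$$\mathbb P(J(\xi_1)\notin I_h\mid X_1\in B)\le e^{-cL}.$$
*Here $I_h$ is a set of at most $C$ integers $k$, each satisfying $k\asymp L$ and $h^2/\lambda_k\le k/100$.*

For the third, assume (7), drop the coordinate $l=0$, and put
$$\varrho=\rho(n),\qquad \eta_i=\frac{\xi_{i+1}-\rho(1)\xi_i}{\sqrt{1-\rho(1)^2}},\qquad \kappa^2=\frac{\varrho\,(1-\rho(1))}{(1-\varrho)(1+\rho(1))}\asymp\varrho .$$
The sequence $\eta_i$ is standard Gaussian and independent of $X_i$. Take independent standard Gaussian sequences $\xi,V,N$, and set
$$Z=\sqrt\varrho\,\xi+\sqrt{1-\varrho}\,V,\qquad \eta=\kappa V+\sqrt{1-\kappa^2}\,N .$$
Let $\Delta$ be the kernel weight of the curve with coordinates $\xi$, let $\pi(Z)=\mathbb E(\Delta\mid Z)$, and let $\mathbb Q$ have density $\Delta/\pi(Z)$. Under $\mathbb Q$, the sequences $Z$ and $N$ are still standard, and $N$ is independent of $(\xi,Z)$.

**Lemma 3** *Assume (4), (5) and (7).*

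*(i) The sample can be constructed jointly with $Z$ so that, for bounded $\psi$ and along records,*
$$\frac{\sum\Delta_i\psi(\xi_i,\eta_i)}{\sum\Delta_i}=\mathbb E_{\mathbb Q}\big(\psi(\xi,\eta)\mid Z\big)+O_P(\sqrt\varrho).$$

*(ii) Let $x$ be typical or smooth, and let $k=J(\xi)$. Outside an event of $\mathbb Q$-probability $O(e^{-c\varrho L})$,*
$$k\in I_h,\qquad |\xi-x|_k\le\sqrt k/10,\qquad |\langle\xi,Z\rangle_k|\le\sqrt\varrho\,k/4. \tag{8}$$

Our upper bound holds for any semi-metric and any point $x$.

**Theorem 4** *Assume (4)–(6), and let $m=\lfloor n^{\delta/2}\rfloor$. If $\rho(m)^2L\to0$, then*
$$\widehat r_h(x)-r(x)=O_P\Big(h^\beta+n^{-\delta/5}+\sqrt{\rho(m)}+\rho(m)\sqrt L\Big).$$
*If $H$ is finite dimensional and $d$ is a norm distance, the last term and the condition $\rho(m)^2L\to0$ can be removed.*

In infinite dimension the last term is really present.

**Theorem 5** *Assume (4), (5) and (7), and let*
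$$Y_i=-\operatorname{sign}\langle\xi_i,\eta_i\rangle_{J(\xi_i)} .$$
*Then $Y_i$ is uniform on $\{-1,1\}$ and independent of $X_i$, so $r\equiv0$. For every typical $x$, along any sequence of records with $\rho(n)L/\log L\to\infty$,*
$$\mathbb P\Big(\widehat r_h(x)\ge c\min\{1,\rho(n)\sqrt L\}\Big)\to1 .$$
*If also $\rho(n)^2L\to\infty$, then $\widehat r_h(x)\to1$ in probability.*

This response does not depend on $x$, $n$, $h$ or $K$. At smooth points the estimator tolerates more memory.

**Theorem 6** *Assume (4), (5) and (7), let $x$ be smooth, and let $n$ run through records.*

*(i) If $Y_i=g(X_i,X_{i+1})$ is bounded and satisfies (6), then*
$$\widehat r_h(x)-r(x)=O_P\big(h^\beta+\sqrt{\rho(n)}+\rho(n)^2\sqrt L\big).$$

*(ii) There is such a response, with $r\equiv0$, for which $\mathbb P(\widehat r_h(x)\ge c)\to1$ for some $c>0$ whenever $\liminf\rho(n)^4L>0$.*

We can now state the thresholds. By Lemma 2, the bandwidths in the next result have the usual order $(\log n)^{-(a-1)/2}$.

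**Corollary 7** *Assume (4), (5), (7) and $\varphi\le n^{-\delta}$.*

*(i) Let $x$ be typical. Then $\widehat r_h(x)\to r(x)$ in probability for every response satisfying (2) and (6) if and only if*
$$\rho(n)^2\log n\to0 .$$

*(ii) Let $x$ be smooth, and let every large $n$ be a record. Then $\widehat r_h(x)\to r(x)$ in probability for every bounded response $g(X_i,X_{i+1})$ satisfying (6) if and only if*
$$\rho(n)^4\log n\to0 .$$

The covariance method stops well before the first threshold.

**Proposition 8** *Assume (4), (5) and (7), and let $x$ be typical. Then $F(x)\ge c\,n^2\varphi^2\rho(n)L$ for large $n$, so (3) requires $\rho(n)L\to0$. If $\rho(n)L\to\infty$, then $\widehat r_{h,1}(x)\to0$ in probability.*

As an illustration, take $\rho(t)=(\log(e+t))^{-\alpha}$ in Corollary 7. At typical curves, (3) requires $\alpha>1$, whereas the estimator is consistent for all responses exactly when $\alpha>1/2$. At smooth curves, for bounded one-step responses, the condition is $\alpha>1/4$. In finite dimension every $\alpha>0$ is admissible.

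Under (1) and (7), Theorem 4 with $h=C(\log n)^{-(a-1)/2}$ and $C$ large gives the rate $(\log n)^{-\beta(a-1)/2}$ at typical and smooth curves. This is the order known for independent data (Mas, 2012; Chowdhury and Chaudhuri, 2020).

Our negative results concern the kernel estimator and use discontinuous responses. They are not minimax bounds, and by Theorem 4 a larger bandwidth restores consistency.

## 4 Proofs

Below, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is large. We use two classical facts.

The first is Pólya's representation. A convex sequence on $\{0,1,\dots\}$ that decreases from 1 to 0 can be written
$$\sum_{j\ge1}b_j\,(1-t/j)_+,\qquad b_j\ge0,\quad\sum_jb_j=1. \tag{9}$$
The $j$th triangle is the autocorrelation of a moving sum of $j$ independent variables, so every such sequence is an autocorrelation.

The second is the inequality of Brascamp and Lieb (1976). A density $e^{-U}$ on $\mathbb R^k$ with $U-c|\cdot|^2/2$ convex satisfies the Poincaré inequality $\operatorname{var}f\le c^{-1}\mathbb E|\nabla f|^2$.

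**Proof of Lemma 1.** Let $T_s$ be the Mehler operator, which multiplies the $j$th Wiener chaos by $s^j$. We have $\mathbb E(f\mid\mathcal G)=\Pi T_\kappa f$, where $\Pi$ is a Markov operator that preserves expectations and chaos orders (Janson, 1997, Chapter 4). The inequalities of Nelson (1973) and Borell (1982) are
$$\|T_sf\|_{p'}\le\|f\|_p\quad\Big(1<p\le p',\ s^2\le\tfrac{p-1}{p'-1}\Big),$$
$$\|T_sf\|_{p'}\ge\|f\|_p\quad\Big(f\ge0,\ p'\le p<1,\ s^2\le\tfrac{1-p}{1-p'}\Big).$$

For (i), write $T_\kappa=T_{1/\sqrt{p-1}}\,T_s$ with $s=\kappa\sqrt{p-1}$, and use $\|T_sf\|_2\le s\|f\|_2$.

For (ii), Jensen's inequality for $\Pi$ and Borell's inequality with $p'=-1$ give
$$\mathbb E\frac1{\mathbb E(f\mid\mathcal G)}\le\big(\mathbb Ef^{1-2\kappa^2}\big)^{-1/(1-2\kappa^2)}\le\mu^{-1-4\kappa^2}.$$

For (iii), let $f_j,f_j'$ be the chaos components and let $s=\max(\kappa,1/\log n)$. Then
$$|\operatorname{cov}(f,f')|\le\sum_{j\ge1}\kappa^j\|f_j\|_2\|f'_j\|_2\le\frac\kappa s\|T_{\sqrt s}f\|_2\|T_{\sqrt s}f'\|_2\le\frac\kappa s\mu^{2/(1+s)}\le\frac\kappa s\mu^2n^{2s}.\qquad\square$$

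**Proof of Lemma 2.** Let $D=h^{-2/(a-1)}$ and $S=\|X_1-x\|^2$, and omit the time index. Let $\mathbb P_\theta$ have density $e^{-\theta S/2}/M$. Under $\mathbb P_\theta$ the $\xi_l$ are independent $\mathcal N((1-v_l)x_l,v_l)$, where $v_l=(1+\theta\lambda_l)^{-1}$. Hence
$$\mathbb E_\theta S=\sum\lambda_lv_l(1+v_lx_l^2),\qquad \operatorname{var}_\theta S\le\frac4\theta\,\mathbb E_\theta S,$$
$$-2\log M=\sum\big(\log(1+\theta\lambda_l)+\theta\lambda_lv_lx_l^2\big).$$
The sequence $\lambda_lv_l$ is nonincreasing, bounded by $1/\theta$, and has sum of order $\theta^{1/a-1}$. Summation by parts gives $\sum\lambda_lv_lx_l^2\le2\sum\lambda_lv_l$ for large $\theta$. Thus $\mathbb E_\theta S\asymp\theta^{1/a-1}$ and $-\log M\le C\theta^{1/a}$, with constants that do not depend on $x$.

Choose $\theta$ so that $\mathbb E_\theta S=(1-D^{-1/4})h^2$. Then $\theta\asymp D^a$ and $\theta h^2\asymp D$. By Chebyshev's inequality, $S\in[(1-2D^{-1/4})h^2,h^2]$ with $\mathbb P_\theta$-probability at least $1/2$. Therefore
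$$\varphi\ge\tfrac12Me^{\theta h^2/2-CD^{3/4}},\qquad \mathbb P(A\cap\{S\le h^2\})\le Me^{\theta h^2/2}\,\mathbb P_\theta(A)$$
for every event $A$. It follows that $L\le CD$ and
$$\mathbb P(A\mid X\in B)\le2e^{CD^{3/4}}\mathbb P_\theta(A). \tag{10}$$

Let $j_0$ be the power of 2 in $(D/2,D]$. For $j_0<l\le2j_0$, the $v_l$ are monotone and bounded away from 0 and 1. Another summation by parts gives
$$\mathbb E_\theta\sum_{j_0<l\le2j_0}\xi_l^2\le\sum_{j_0<l\le2j_0}\big(1-v_l(1-v_l)\big)+o(j_0)\le(1-2\tau)j_0,$$
where $\tau>0$ depends only on $(\lambda_l)$. For $j$ a power of 2, put
$$A_j=\Big\{\sum_{j<l\le2j}\xi_l^2\le(1-\tau)j\Big\}.$$
Gaussian concentration of the Euclidean norm and (10) give $\mathbb P(A_{j_0}^c\mid X\in B)\le e^{-cD}$.

On the other hand, the chi-square tail bound gives $\mathbb P(A_j)\le e^{-\tau^2j/4}$ for every $j$. Hence $\varphi\le2\mathbb P(A_{j_0})$, which proves $L\ge cD$. Also $\mathbb P(\bigcup_{j>C'D}A_j)\le\varphi e^{-D}$ for a large constant $C'$.

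Let $j^*$ be the largest $j$ for which $A_j$ occurs, with $j^*=1$ if there is no largest one. Given $X\in B$, we have $j^*\in[D/2,C'D]$ with probability at least $1-e^{-cD}$. Set $J=\lceil\epsilon j^*\rceil$, and let $I_h$ consist of the values of $J$ for $j^*$ in that interval. Since $h^2/\lambda_k\le Ck(k/D)^{a-1}$, a small constant $\epsilon$ ensures $h^2/\lambda_k\le k/100$ on $I_h$. $\square$

**Proof of Lemma 3.** (i) The sequence $\tilde\rho(t)=(\rho(t)-\varrho)_+/(1-\varrho)$ is convex, so it is an autocorrelation. For $1\le i\le n+1$ we may therefore write
$$\xi_i=\sqrt\varrho\,Z+\sqrt{1-\varrho}\,W_i, \tag{11}$$
where $W$ is independent of $Z$ and has independent coordinates with autocorrelation $\tilde\rho$. Comparing covariances shows that $(Z,\xi_i,\eta_i)$ has the law of $(Z,\xi,\eta)$.

Assume $|\psi|\le1$. Given $Z$, the denominator and numerator have means $n\pi$ and $n\pi\,\mathbb E_{\mathbb Q}(\psi\mid Z)$, where $\pi=\pi(Z)$. Lemma 1(ii) gives
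$$\mathbb E(\varphi/\pi)\le Ce^{4\varrho L}. \tag{12}$$
As $L\le\log n$, the event $n\pi\ge n^{3\delta/4}$ has probability tending to 1. We work on it and condition on $Z$.

Let $m=\lfloor n^{\delta/2}\rfloor$. Lags up to $m$ contribute $O(mn\pi)$ to each variance. At lag $u+1$ with $u\ge m$, the windows $(W_i,W_{i+1})$ have canonical correlation $\kappa_u\le C\tilde\rho(u)$. Since $n$ is a record, $\rho(u)-\varrho\le\varrho\log(n/u)/\log u$, and so
$$\kappa_u\log n\le C\varrho\log(n/u).$$
By Lemma 1(iii), each variance divided by $(n\pi)^2$ is at most
$$\frac{Cm}{n\pi}+\frac{C\varrho}n\sum_{u=1}^n\Big(\frac nu\Big)^{C\varrho}\log\frac nu=O(n^{-\delta/4}+\varrho).$$
Records satisfy $\varrho\ge c/\log n$, so this is $O(\varrho)$. Chebyshev's inequality proves (i).

(ii) Let $A=\{J(\xi)\notin I_h\}$. By the Cauchy–Schwarz inequality, (12) and Lemma 2,
$$\mathbb Q(A)\le(\mathbb E\Delta\mathbb 1_A)^{1/2}(\mathbb E\pi^{-1})^{1/2}\le e^{-cL}.$$

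Now fix $k\in I_h$ and put $R=\sqrt k/10$. On $\{\Delta>0\}$ we have $|\xi-x|_k^2\le h^2/\lambda_k\le R^2$.

Let $\nu$ be the $\mathbb Q$-law of $\xi$ given $Z$, evaluated with $Z_1,\dots,Z_k$ replaced by zero, and let $\bar\xi$ be its mean. The true conditional law has density proportional to $e^{b\langle\xi,Z\rangle_k}$ with respect to $\nu$, where $b=\sqrt\varrho/(1-\varrho)$. By Jensen's inequality this density is at most $e^{b\langle\xi-\bar\xi,Z\rangle_k}$.

Consider the reference law in which $Z$ is standard and $\xi$ is drawn from $\nu$. Under it, $(Z_1,\dots,Z_k)$ is independent of $(\xi,\bar\xi)$. Since $|\xi-\bar\xi|_k\le2R$, the density has second moment at most $e^{8b^2R^2}$. Moreover, $|\langle\xi-x,Z\rangle_k|>u$ has reference probability at most $2e^{-u^2/(2R^2)}$. The Cauchy–Schwarz inequality gives
$$\mathbb Q\big(|\langle\xi-x,Z\rangle_k|>\sqrt\varrho\,k/8\big)\le\sqrt2\exp\Big(4b^2R^2-\frac{\varrho k^2}{256R^2}\Big)\le\sqrt2\,e^{-\varrho k/4}.$$
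Under $\mathbb Q$, the variable $\langle x,Z\rangle_k$ is centred Gaussian with variance at most $2k$. So it exceeds $\sqrt\varrho\,k/8$ in absolute value with probability at most $2e^{-c\varrho k}$. A union bound over $I_h$ finishes the proof. $\square$

**Proof of Theorem 4.** By (6), it suffices to bound $\sum\Delta_i\varepsilon_i/\sum\Delta_i$ and to show that $\sum\Delta_i>0$ with probability tending to 1.

*Step 1: splitting the memory.* Represent each $\rho_l$ by (9). Evaluating at $t=m$ gives $\sum_{j\ge2m}b_j\le\sigma^2:=2\rho(m)$. Hence
$$\xi_i=W_i+Z_i,$$
where $W$ and $Z$ are independent Gaussian processes with independent coordinates, $W$ is $2m$-dependent, and $\operatorname{var}Z_{i,l}\le\sigma^2$.

Let $\mathcal Z$ be the $\sigma$-field of the whole process $Z$, and let $\pi_i=\mathbb E(\Delta_i\mid\mathcal Z)$. The canonical correlation between $\xi_i$ and $Z$ is at most $\sigma$. By Lemma 1(ii) and the inequality between the harmonic and arithmetic means,
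$$\mathbb E\frac{n\varphi}{\sum\pi_i}\le\mathbb E\frac\varphi{\pi_1}\le Ce^{4\sigma^2L}=n^{o(1)}. \tag{13}$$

Given $\mathcal Z$, the sequence $(\Delta_i,\Delta_i\varepsilon_i)$ is $(2m+q)$-dependent. The conditional variances of $\sum\Delta_i$ and $\sum\Delta_i\varepsilon_i$ therefore have expectation $O(mn\varphi)$. Since $m/(n\varphi)\le n^{-\delta/2}$, (13) yields $\sum\Delta_i/\sum\pi_i\to1$ in probability and
$$\frac{\sum\Delta_i\varepsilon_i}{\sum\pi_i}=\frac{\sum\mathbb E(\Delta_iG_i\mid\mathcal Z)}{\sum\pi_i}+O_P(n^{-\delta/5}),\qquad G_i=\mathbb E(\varepsilon_i\mid X_i,\mathcal Z). \tag{14}$$

*Step 2: the size of $G_i$.* Choose $m_0$ with $\rho(m_0)\le1/4$. In (9), the indices $j<2m_0$ then carry at least half of the weight. Each triangle gives a positive definite covariance matrix to $q+1$ consecutive terms. So the covariance matrix of $(\xi_{i,l},\dots,\xi_{i+q,l})$ is at least $cI$, uniformly in $l$.

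Orthonormalise these variables for each $l$, and discard the first one when $l\ge1$. This gives a standard Gaussian family $\zeta_i$, independent of $X_i$, such that $\varepsilon_i$ is a function of $(X_i,\zeta_i)$ that is centred for fixed $X_i$.

A linear form $\zeta$ of unit variance in the $l$th block of $\zeta_i$ has bounded coefficients in the $\xi_{i+t,l}$. It therefore splits as $\zeta^W+\zeta^Z$ with $\|\zeta^Z\|_2\le C\sigma$. For $l\ge1$,
$$\mathbb E(\zeta\mid X_i,\mathcal Z)=\zeta^Z+\mathbb E(\zeta^W\mid W_{i,l}),$$
$$\operatorname{cov}(\zeta^W,W_{i,l})=-\operatorname{cov}(\zeta^Z,Z_{i,l})=O(\sigma^2).$$
For $l=0$ the conditional expectation is just $\zeta^Z$. In both cases its norm is at most $C\sigma$.

The blocks are independent. Hence the canonical correlation between $\zeta_i$ and the residuals of the process $Z$ after regression on $X_i$ is at most $C\sigma$. These two families are jointly independent of $X_i$.

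Take $p=2+\sigma^2L$, so that $\sigma^2p\to0$. Lemma 1(i), applied for fixed $X_i\in B$, gives
$$\mathbb E(\Delta_i|G_i|^p)\le\varphi\,(C\sigma\sqrt p)^p .$$

*Step 3: conclusion.* By Jensen's inequality, Markov's inequality and (13), the main term of (14) is bounded in absolute value by
$$\left(\frac{\sum\mathbb E(\Delta_i|G_i|^p\mid\mathcal Z)}{\sum\pi_i}\right)^{1/p}\le C\sigma\sqrt p\ \big(O_P(e^{4\sigma^2L})\big)^{1/p}=O_P(\sigma\sqrt p).$$
Since $\sigma\sqrt p\le C(\sqrt{\rho(m)}+\rho(m)\sqrt L)$, the first assertion follows.

In finite dimension, comparing Gaussian densities on the bounded set $B$ gives $\pi_i\ge c\varphi\exp(-2|Z_i|^2)$. The bound in (13) becomes $O(1)$, and we take $p=2$. $\square$

**Proof of Theorem 5.** The first assertion holds because $\eta_i$ is symmetric and independent of $\xi_i$.

Let $k=J(\xi)$. Given $(\xi,Z)$, the variable $-\langle\xi,\eta\rangle_k/|\xi|_k$ is Gaussian with variance $1-\kappa^2$ and mean
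$$\frac{\kappa\,\big(\sqrt\varrho\,|\xi|_k^2-\langle\xi,Z\rangle_k\big)}{\sqrt{1-\varrho}\,|\xi|_k}.$$
Since $x$ is typical, (8) implies $0.8\sqrt k\le|\xi|_k\le1.2\sqrt k$. The mean is then at least $0.3\,\kappa\sqrt{\varrho k}\ge c\varrho\sqrt L$. With $\Phi$ the standard normal distribution function, Lemma 3 and Markov's inequality give
$$\widehat r_h(x)\ge2\Phi(c\varrho\sqrt L)-1-O_P\big(\sqrt\varrho+e^{-c\varrho L}\big).$$
When $\varrho L/\log L\to\infty$, the remainder is $o_P(\min\{1,\varrho\sqrt L\})$. Both conclusions follow, since $\widehat r_h(x)\le1$. $\square$

**Proof of Theorem 6.** (i) Write $\varepsilon_i=\psi(\xi_i,\eta_i)$, where $\psi$ is bounded and centred in its second argument. Put
$$G=\mathbb E(\psi(\xi,\eta)\mid\xi,V)=T_\kappa\psi(\xi,\cdot)(V).$$
By (6) and Lemma 3(i), it suffices to prove
$$\mathbb E_{\mathbb Q}|G|\le C(\sqrt\varrho+\varrho^2\sqrt L). \tag{15}$$

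By (4), we may take $\Delta$ to be the indicator of $B$. Replace $\Delta$ and $\psi$ by their conditional expectations given the first $k$ coordinates. By martingale convergence and Fatou's lemma, it is enough to prove (15) in $\mathbb R^k$ with $C$ independent of $k$. The weight $\Delta$ is now log-concave, symmetric about $(x_1,\dots,x_k)$, bounded by 1, and has mean $\varphi$. Let $\Gamma$ be the standard Gaussian measure, $f=-\log\pi$ and $s^2=\varrho/(1-\varrho)$.

*Step 1: the gradient of $f$.* Let $\Sigma_z$ be the covariance matrix of the probability measure
$$\nu_z(dw)=\Delta(\sqrt\varrho\,z+\sqrt{1-\varrho}\,w)\,\Gamma(dw)/\pi(z).$$
Differentiation gives $\nabla^2f(z)=s^2(I-\Sigma_z)$, and the Brascamp–Lieb inequality gives $\Sigma_z\le I$.

The relative entropy of $\nu_z$ with respect to $\Gamma$ is at most $f(z)$. It is also at least
$$\tfrac12\operatorname{tr}(\Sigma_z-I-\log\Sigma_z)\ge\tfrac14\|I-\Sigma_z\|_{HS}^2 .$$
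By Lemma 1(ii), $\mathbb Ef(Z)\le\log\mathbb E\pi^{-1}\le2L$. With $\bar g=\mathbb E\nabla f(Z)$, the Gaussian Poincaré inequality now gives
$$\mathbb E|\nabla f(Z)-\bar g|^2\le C\varrho^2L. \tag{16}$$
The function $f$ is symmetric about $x/\sqrt\varrho$ and $\nabla f$ is $s^2$-Lipschitz. Hence $|\bar g|\le s^2|x|_k/\sqrt\varrho\le C\sqrt\varrho$.

*Step 2: conditioning on $\xi$.* For bounded $\chi$, the gradient of $z\mapsto\mathbb E_{\mathbb Q}(\chi(\xi)\mid Z=z)$ is $s\operatorname{cov}_{\nu_z}(\chi,w)$. Because $\Sigma_z\le I$, its squared norm is at most $s^2\operatorname{var}_{\nu_z}\chi$. By the Gaussian Poincaré inequality, the maximal correlation between $\xi$ and $Z$ under $\mathbb Q$ is therefore at most $s$. Applying this to each component of $\nabla f(Z)$ and using (16),
$$\mathbb E_{\mathbb Q}\big|\mathbb E_{\mathbb Q}(\nabla f(Z)\mid\xi)\big|^2\le C(\varrho+\varrho^3L). \tag{17}$$

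*Step 3: integration by parts.* Given $\xi$, the $\mathbb Q$-law of $V$ is proportional to $\exp\{f(\sqrt\varrho\,\xi+\sqrt{1-\varrho}\,v)\}\,\Gamma(dv)$. Its potential has Hessian at least $(1-\varrho)I$, so it satisfies the Poincaré inequality with constant 2.

For $t\le1/2$, Mehler's formula and Bessel's inequality for Hermite polynomials give the dimension-free bounds
$$|\nabla T_t\psi|\le Ct,\qquad \|\nabla^2T_t\psi\|_{HS}\le Ct^2,$$
with derivatives taken in the second argument. In particular $\operatorname{var}_{\mathbb Q}(G\mid\xi)\le C\kappa^2$.

The function $u=\int_0^\kappa T_t\psi\,dt/t$ solves $v\cdot\nabla u-\operatorname{tr}\nabla^2u=G$. It satisfies $|\nabla u|\le C\kappa$ and $\|\nabla^2u\|_{HS}\le C\kappa^2$. Integrating by parts,
$$\mathbb E_{\mathbb Q}(G\mid\xi)=\sqrt{1-\varrho}\ \mathbb E_{\mathbb Q}\big(\nabla u(V)\cdot\nabla f(Z)\mid\xi\big).$$
Split this into a product of conditional means and a conditional covariance, and apply the Poincaré inequality to $\nabla u$:
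$$|\mathbb E_{\mathbb Q}(G\mid\xi)|\le C\kappa\,|\mathbb E_{\mathbb Q}(\nabla f\mid\xi)|+C\kappa^2\,\mathbb E_{\mathbb Q}\big(|\nabla f-\bar g|^2\mid\xi\big)^{1/2}.$$
Since $\kappa\asymp\sqrt\varrho$, inequalities (16) and (17) and the bound on the conditional variance give (15).

(ii) Let $\operatorname{med}_k$ be the median of the $\chi^2_k$ law, and set
$$Y_i=\operatorname{sign}\big(|\eta_i|_k^2-\operatorname{med}_k\big),\qquad k=J(\xi_i).$$
Then $r\equiv0$. Under $\mathbb Q$, with $k=J(\xi)$, the event (8) has probability tending to 1. On it,
$$|V|_k^2\ge\frac{|Z|_k^2-\varrho k/2}{1-\varrho}\ge k+\frac{\varrho k}2-O_P(\sqrt L),$$
and also $|V|_k=O_P(\sqrt L)$. As $N$ is standard and independent of $(\xi,Z)$,
$$|\eta|_k^2-|N|_k^2=\kappa^2\big(|V|_k^2-|N|_k^2\big)+2\kappa\sqrt{1-\kappa^2}\,\langle V,N\rangle_k\ge c\varrho^2L-O_P(\sqrt{\varrho L}).$$
The remainder is negligible because $\varrho^3L\to\infty$. The central limit theorem for $|N|_k^2$ and Lemma 3(i) give
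$$\widehat r_h(x)\ge2\Phi(c\varrho^2\sqrt L)-1-o_P(1).\qquad\square$$

**Proof of Corollary 7.** Here $L\asymp\log n$, so (ii) follows from Theorem 6.

For (i), if $\rho(n)^2\log n\to0$, then $\rho(m)^2L\le C\rho(m)^2\log m\to0$ and Theorem 4 applies.

Otherwise $\rho(n)^2\log n\ge c$ for infinitely many $n$. For each of them, let $n'$ maximise $\rho(t)\log t$ over $2\le t\le n$. Then $n'$ is a record and $\rho(n')\ge\rho(n)$, so
$$\rho(n')^2\log n'\ge\rho(n)^2\log n\ge c .$$
Also $\log n'\ge\rho(n)\log n\to\infty$. Along these records, Theorem 5 shows that the estimator is not consistent. $\square$

**Proof of Proposition 8.** Fix $k\in I_h$ and let $\bar\xi=\mathbb E(\Delta_1\xi_1)/\mathbb E\Delta_1$. Then $|\bar\xi-x|_k\le\sqrt k/10$, so $|\bar\xi|_k^2\ge k/2$. All terms in the chaos expansion of $\operatorname{cov}(\Delta_i,\Delta_j)$ are nonnegative. Keeping only the first,
$$\operatorname{cov}(\Delta_i,\Delta_j)\ge\rho(n)(\mathbb E\Delta_1)^2|\bar\xi|_k^2\ge c\rho(n)\varphi^2L .$$
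Summing over $i\ne j$ gives the bound on $F(x)$.

For the last assertion use (11), which is valid for every $n$. The event $A=\{\langle x,Z\rangle_k\le\sqrt\varrho\,k/4\}$ has probability tending to 1. Given $\xi_i$, the variable $\langle x,Z\rangle_k$ is Gaussian with mean $\sqrt\varrho\,\langle x,\xi_i\rangle_k$ and variance at most $2k$. On $\{\Delta_i>0\}$ this mean is at least $0.8\sqrt\varrho\,k$. Hence $\mathbb E(\widehat r_{h,1}(x)\mathbb 1_A)\le e^{-c\varrho k}\to0$. $\square$
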